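\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1:}\ }
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Lip}{Lip}

\title{A Sharp Threshold for the Density of Quasidifferentiable Scalarizing Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

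\begin{document}
\maketitle

\begin{abstract}
Scalarizing functionals in vector optimization are singled out by two axioms, monotonicity and order representability. Bouza, Quintana and Tammer asked how to generate all of them, and proposed differences of support functionals as a partial answer. We study when this answer is complete up to uniform approximation, for solid ordering cones with solid dual. Let the space have moduli of convexity and smoothness of power types $p$ and $q$. If $p<q^2$, the differences that satisfy the axioms are dense among the positively homogeneous scalarizing functionals that are uniformly continuous on bounded sets. Whenever $p>q^2$, we construct a space with these moduli in which they are nowhere dense. The same threshold governs the approximation of Lipschitz functions by differences of Lipschitz convex functions under a bound on the Lipschitz constant of the difference. In particular, superreflexivity does not suffice for such an approximation.
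\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 90C29, 90C48, 46B20, 41A30}

\section{Introduction}

A scalarizing functional turns a vector optimization problem into a scalar one. The best known examples are those of Gerstewitz \cite{GW}, Hiriart-Urruty \cite{HU}, and Drummond and Svaiter \cite{DS}. The properties that make them work, monotonicity and order representability, were isolated by Wierzbicki \cite{W}.

Bouza, Quintana and Tammer \cite{BQT} raised the problem of generating all functionals with these two properties. They solved it for sublinear functionals. They then went beyond convexity by considering differences $\sigma_G-\sigma_H$ of support functionals, whose monotonicity they characterized through the faces of $G$ and $H$. Their motivation was that quasidifferentiable functionals form a very large class. Since the axioms do not force directional differentiability, the strongest answer one can expect from this class is density. We therefore ask:
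\begin{center}
\emph{Is every positively homogeneous scalarizing functional a uniform limit, on bounded sets, of scalarizing functionals of the form $\sigma_G-\sigma_H$?}
\end{center}
Uniform continuity on bounded sets is necessary, and we assume it.

Without the order, the corresponding question is settled. Cepedello Boiso \cite{C1} proved that a Banach space is superreflexive if and only if every Lipschitz function on its unit ball is a uniform limit of differences of Lipschitz convex functions (d.c.\ functions); see also \cite{C2,GR}. Monotonicity, however, constrains the increments of the approximating functions, and in particular bounds their Lipschitz constants inside the cone. In Hilbert spaces the regularization of Lasry and Lions \cite{LL} respects such constraints because it commutes with translations. The formulas of \cite{C1,C2} do not commute with translations in general. Johanis \cite{J} showed that in every superreflexive space the Lipschitz constant can be preserved in \emph{smooth} approximation. This suggests that superreflexivity should suffice for d.c.\ approximation too. We show that it does not.

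Suppose that the ordering cone and its dual have interior points. Our answer to the question above is the following (Corollary \ref{main}).
\begin{itemize}
\item It is affirmative if the space has moduli of convexity and smoothness of power types $p$ and $q$ with $p<q^2$, and also in subspaces of $L_s$, $1<s<\infty$.
\item For all $1<q\le2\le p<\infty$ with $p>q^2$, there is a separable space with these moduli in which the class is nowhere dense, for every such cone.
\item The class is nowhere dense in every space that is not superreflexive.
\end{itemize}

All spaces are real. We write $B_Y$ for the closed unit ball of $Y$, $K^*$ for the dual cone of $K$, and $\sigma_G(y)=\sup_{y^*\in G}\langle y^*,y\rangle$. The symbol $\one[\cdot]$ is the indicator of a statement. A \emph{centered} random vector takes finitely many values and has mean zero.

Section \ref{s2} contains the definitions and the results that we quote. Section \ref{s3} proves the approximation theorem, and Section \ref{s4} constructs the spaces in which it fails. In Section \ref{s5} both results are transferred to scalarizing functionals. Section \ref{s6} gives a summary and the cases that remain open.

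\section{Preliminaries}\label{s2}

Statements about scalarization refer to the following setting.

\begin{Assumption}\label{ass}
$Y\neq\{0\}$ is a Banach space, $K\subseteq Y$ is a closed, convex and pointed cone, and $r\in\inte K$. We write $y\le y'$ if $y'-y\in K$.
\end{Assumption}

\begin{Definition}
The class $\Omega$ consists of the positively homogeneous $\Psi:Y\to\R$ that are uniformly continuous on bounded sets and satisfy:
\begin{enumerate}
\item (monotonicity) $\Psi(y)<\Psi(y')$ whenever $y'-y\in\inte K$;
\item (representability) $\{\Psi\le0\}\subseteq-K$ and $\{\Psi<0\}\subseteq-\inte K$.
\end{enumerate}
It carries the metric $\sup_{B_Y}|\Psi-\Phi|$. The class $\Omega_{DC}$ consists of the members of $\Omega$ of the form $\sigma_G-\sigma_H$, with $G,H\subseteq Y^*$ convex and $w^*$-compact.
\end{Definition}

The functionals $\sigma_G-\sigma_H$ are exactly the differences of continuous sublinear functionals, and they form a vector lattice. Every $\Psi\in\Omega$ is $K$-monotone, that is, $y\le y'$ implies $\Psi(y)\le\Psi(y')$. It is negative on $-\inte K$, zero on the boundary of $-K$, and positive elsewhere. Thus $\Omega$ is closed under sums and positive multiples. For $a\in\inte K$, the Gerstewitz functional
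$$\Psi_a(y):=\min\{t\in\R: y\le ta\}$$
is a sublinear member of $\Omega$, and $\Psi_a(y+ta)=\Psi_a(y)+t$.

\begin{Remark}
The class $\Omega_{QD}$ of \cite[Definition 5.6]{BQT} is contained in $\Omega_{DC}$ by \cite[Theorem 5.7]{BQT}, so our negative results apply to it. In its definition, strict monotonicity is ensured by requiring $G\cap H=\emptyset$. We require strict monotonicity itself, because disjointness is an extra restriction. Indeed, it gives a vector $a$ with $\max_H\langle\cdot,a\rangle<\min_G\langle\cdot,a\rangle$. The total variation of the derivative of $t\mapsto\Psi(y+ta)$ is at most the sum of the widths of $G$ and $H$ in the direction $a$, and this sum is then smaller than $\Psi(a)-\Psi(-a)$. The axioms impose no such bound.
\end{Remark}

A function on a ball is called \emph{d.c.} if it is the difference of two Lipschitz convex functions on that ball.

\begin{Definition}
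Let $Y$ be a Banach space.
\begin{enumerate}
\item $Y$ has property (A) if the following holds. Given a continuous sublinear $\rho$, a function $f:Y\to\R$ with $f(y)-f(x)\le\rho(y-x)$ for all $x,y$, and $\varepsilon>0$, there is a d.c.\ function $g$ on $B_Y$ with
$$|g(x)-f(x)|\le\varepsilon,\qquad g(y)-g(x)\le\rho(y-x)+\varepsilon\|y-x\|\qquad(x,y\in B_Y).$$
\item $Y$ has property (B) if every Lipschitz function on $Y$ is the uniform limit on $B_Y$ of d.c.\ functions $g_n$ with $\sup_n\Lip(g_n)<\infty$.
\end{enumerate}
\end{Definition}

Clearly (A) implies (B). By rescaling, $B_Y$ may be replaced by any of its positive multiples, so both properties are invariant under isomorphisms.

\begin{Definition}
Let $1<q\le2\le p<\infty$. A Banach space is a $(p,q)$-space if it has an equivalent norm whose modulus of convexity is at least $ct^p$ and whose modulus of smoothness is at most $Ct^q$, for some $c,C>0$.
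\end{Definition}

This property passes to subspaces and quotients. A space is superreflexive if and only if it is a $(p,q)$-space for some $p$ and $q$; see \cite[Chapter IV]{DGZ}. We use three known results.

\begin{Proposition}[Xu \cite{Xu}, Xu and Roach \cite{XR}]\label{xu}
Let the norm of $Y$ have the moduli above, and put $u:=\|\cdot\|^2$. Then $u$ is Fr\'echet differentiable, and on each ball there are $c,C>0$ such that
$$u(y)-u(x)-\langle u'(x),y-x\rangle\ge c\|y-x\|^p,\qquad\|u'(y)-u'(x)\|\le C\|y-x\|^{q-1}.$$
There is also $C>0$ with $\E\|x+\xi\|^q\le\|x\|^q+C\,\E\|\xi\|^q$ for all $x\in Y$ and all centered $\xi$.
\end{Proposition}

A \emph{$(p,q)$-lattice} is a Banach lattice that is $q$-convex and $p$-concave with constants one:
$$\Big\|\Big(\sum|a_i|^q\Big)^{1/q}\Big\|^q\le\sum\|a_i\|^q,\qquad\sum\|a_i\|^p\le\Big\|\Big(\sum|a_i|^p\Big)^{1/p}\Big\|^p.$$
Since $q\le2\le p$, Minkowski's inequality shows that an $\ell_2$-sum of $(p,q)$-lattices is a $(p,q)$-lattice.

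\begin{Theorem}[Figiel, see {\cite[Theorem 1.f.1]{LT}}]\label{figiel}
Every $(p,q)$-lattice is a $(p,q)$-space.
\end{Theorem}

\begin{Theorem}[Cepedello Boiso {\cite[Theorem 8]{C1}}]\label{cb}
If $Z$ is not superreflexive, there is a $1$-Lipschitz function $f$ on $Z$ with $\sup_{B_Z}|f-g|\ge1/4$ for every d.c.\ function $g$. In particular, $Z$ fails (B).
\end{Theorem}

\section{Approximation with control of the increments}\label{s3}

We regularize by a convex envelope, as in \cite{C2}. The new point is that for $p<q^2$ this operation almost commutes with translations. We begin with two estimates.

\begin{Lemma}\label{breg}
In the setting of Proposition \ref{xu}, put $b=b(x,h):=u(x+h)-u(x)-\langle u'(x),h\rangle$. There is $C>0$ such that, for all $x\in B_Y$ and $h\in Y$,
$$\|h\|^q\le C(b^{q/p}+b),\qquad\|u'(x+h)-u'(x)\|\le C(b^{1-1/q}+b).$$
\end{Lemma}

\begin{proof}
Let $\|h\|\ge1$. By convexity, $b\ge b(x,h/\|h\|)\ge c$. Also $b\ge\|h\|^2-4\|h\|$. Hence $b\ge c'\|h\|^2$ for some $c'>0$. Both estimates follow, since $\|u'(x+h)-u'(x)\|\le6\|h\|$.

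Let $0<\|h\|\le1$. The first estimate is contained in Proposition \ref{xu}. For a unit vector $e$ and $0<t\le1$, the same proposition gives
$$0\le b(x,h-te)\le b-t\langle u'(x+h)-u'(x),e\rangle+Ct^q.$$
The choice $t=\min\{1,b^{1/q}\}$ proves the second estimate.
\end{proof}

\begin{Theorem}\label{pos}
A Banach space $Y$ has property (A) in each of the following cases:
\begin{enumerate}
\item $Y$ is a $(p,q)$-space with $p<q^2$;
\item $Y$ is isomorphic to a subspace of $L_s(\mu)$, where $1<s<\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\rho$, $f$ and $\varepsilon$ be given.

(i) We use a norm as in Proposition \ref{xu}. Increasing $p$ slightly if necessary, we assume $q<p<q^2$.

\step{Step 1} A first regularization.

Put $f_1(x):=\sup_z\{f(x+z)-\lambda\|z\|^q\}$, with $\lambda$ so large that $|f_1-f|\le\varepsilon/2$. Then $f_1(y)-f_1(x)\le\rho(y-x)$. For centered $\xi$ and every $y$,
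$$\E f_1(x+\xi)\ge f(y)-\lambda\E\|y-x-\xi\|^q\ge f(y)-\lambda\|y-x\|^q-C\lambda\E\|\xi\|^q.$$
Let $J_\xi(x):=\E u(x+\xi)-u(x)=\E b(x,\xi)$. Take the supremum over $y$, and use Lemma \ref{breg} and Jensen's inequality. This gives constants $A,C$ such that, for $x\in B_Y$ and $J=J_\xi(x)$,
\begin{equation}\label{gap}
\E f_1(x+\xi)\ge f_1(x)-A(J^{q/p}+J),\qquad\|J_\xi'(x)\|\le C(J^{1-1/q}+J).
\end{equation}

\step{Step 2} The convex envelope.

For $D\ge2A$ define
$$g(x):=\inf\{\E f_1(x+\xi)+DJ_\xi(x):\xi\text{ centered}\}.$$
Then $g+Du$ is the convex envelope of $f_1+Du$. It is bounded on bounded sets, so $g$ is d.c.\ on $B_Y$. By \eqref{gap}, for $x\in B_Y$ the expression in the infimum is at least $f_1(x)+DJ/2-AJ^{q/p}$. Put $J_0:=(4A/D)^{p/(p-q)}$. If $J\ge J_0$, this lower bound is at least $f_1(x)+DJ_0/4$, while $\xi=0$ gives the value $f_1(x)$. So only those $\xi$ with $J_\xi(x)\le J_0$ matter, and
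$$f_1-AJ_0^{q/p}\le g\le f_1\quad\text{on }B_Y.$$

\step{Step 3} The increments of $g$.

Let $D$ be so large that $2J_0\le1$, and put $M:=2C(2J_0)^{1-1/q}$. By \eqref{gap}, $\|J_\xi'\|\le M$ at the points of $B_Y$ where $J_\xi\le2J_0$. Suppose that $x,y\in B_Y$, $\|y-x\|<J_0/M$ and $J_\xi(x)\le J_0$. Then $J_\xi$ cannot reach $2J_0$ on the segment $[x,y]$, so $J_\xi(y)\le J_\xi(x)+M\|y-x\|$. Using the same $\xi$ at $x$ and at $y$, we get
$$g(y)-g(x)\le\rho(y-x)+DM\|y-x\|.$$
By subdividing segments, this holds for all $x,y\in B_Y$. Finally, $DM$ is a constant multiple of
$$D^{(p-q^2)/(q(p-q))},$$
which tends to $0$ as $D\to\infty$. Any sufficiently large $D$ therefore proves (A).

\medskip
(ii) Let $Y\subseteq L_s(\mu)$. For every $\eta>0$ there is a function $c$ on $\R^2$ with the following properties. It is positively homogeneous of degree $s$ and $C^2$ off the origin. The derivative $\partial_a^2c$ vanishes near $(0,\pm1)$. The error $e(a,b):=c(a,b)-|a-b|^s$ satisfies
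$$|e|\le\eta(|a|+|b|)^s,\qquad|\partial_ae|+|\partial_be|\le\eta(|a|+|b|)^{s-1}.$$
To obtain $c$, replace $|a-b|^s$ for $|a|\le\delta|b|$ by its first order Taylor polynomial in $a$ at $0$, with a smooth homogeneous cutoff on $\delta|b|\le|a|\le2\delta|b|$. The Taylor remainder is $O(a^2)$, so on the unit circle this change is $O(\delta)$ in the $C^1$ norm. Then mollify on the circle near $a=b$, and extend homogeneously. By homogeneity, $|\partial_a^2c|\le C|a|^{s-2}$. Hence, for some $D$, the function $a\mapsto D|a|^s-c(a,b)$ is convex for every $b$.

Let $L:=\Lip(f)$. Choose $\lambda\ge L+2$ with $\sup_{t\ge0}(Lt-\lambda t^s)\le\varepsilon/2$, and then $\eta$ with $3^s\lambda\eta\le\min\{\varepsilon,1\}/2$. Put
$$g(x):=\sup_{y\in Y}\Big\{f(y)-\lambda\int c(x,y)\,d\mu\Big\}.$$
With $t=\|y-x\|$, we have $|\int e(x,y)\,d\mu|\le\eta(2\|x\|+t)^s$. Thus $g+\lambda D\|\cdot\|^s$ is convex and bounded on bounded sets, so $g$ is d.c.\ on $B_Y$.

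Let $x\in B_Y$. The expression in braces is at most $f(x)-1$ if $t\ge1$, and at least $f(x)-3^s\lambda\eta$ if $y=x$. So only $t\le1$ matters, and $|g(x)-f(x)|\le\varepsilon$. If $x,x+z\in B_Y$ and $\|y-x-z\|\le1$, H\"older's inequality gives
$$\Big|\int c(x+z,y)\,d\mu-\int c(x,y-z)\,d\mu\Big|\le3^{s-1}\eta\|z\|.$$
Therefore $g(x+z)-g(x)\le\rho(z)+\varepsilon\|z\|$.
\end{proof}

\section{Spaces in which the approximation fails}\label{s4}

Throughout this section, $1<q\le2\le p<\infty$ and $p>q^2$. We fix $\gamma$ with
\begin{equation}\label{gamma}
q<\gamma<p/q.
\end{equation}
Constants denoted by $C$ depend only on $p$, $q$ and $\gamma$.

The idea is to build a bounded set arranged in levels $0,\dots,n$, with the first and last levels far apart. The mean of the upper neighbors of a point differs from the point by a small drift. The mean of its lower neighbors differs from it by almost the opposite drift. These two facts force Jensen's inequality to be almost an equality, on average, for every Lipschitz convex function. The average of a d.c.\ function can then change only through the drift. To separate the first level from the last, such a function must have a large Lipschitz constant.

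We describe the points as functions on an index set $\Lambda$, and choose the norm afterwards. Put $\theta:=1-1/q+1/p\in(0,1)$ and $s:=\theta p>1$, and let $s'$ be the conjugate exponent of $s$. Then
$$\theta/s=1/p,\qquad\theta/s'=1-1/q,\qquad1-\theta+\theta/s=1/q.$$

\begin{Definition}
Let $S$ and $\Lambda$ be sets. A kernel $A:S\times\Lambda\to\R$ has type $(\alpha,\beta)$ if, over some $\sigma$-finite measure space, there are $a_x\in L_s$ and $b_\lambda\in L_{s'}$ with
$$A(x,\lambda)=\int a_xb_\lambda,\qquad\int|a_xb_\lambda|\le\alpha,\qquad\|a_x\|_s\|b_\lambda\|_{s'}\le\beta\qquad(x\in S,\ \lambda\in\Lambda).$$
We write $\tn A$ for the infimum of $\sum_i\alpha_i^{1-\theta}\beta_i^\theta$ over all countable decompositions $A=\sum_iA_i$ with $A_i$ of type $(\alpha_i,\beta_i)$.
\end{Definition}

This quantity is subadditive and dominates $\sup|A|$. Tensor products of representations give $\tn{AA'}\le\tn A\,\tn{A'}$. It does not increase if we substitute a function of $x$ for $x$, or multiply by a function of $x$ of modulus at most one. A \emph{membership kernel of size $N$} has the form $\one[\iota(x)\in F_\lambda]$, where $\iota$ maps into a finite set and $\#F_\lambda\le N$. It has type $(1,N^{1/s'})$, so its norm is at most $N^{1-1/q}$.

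The next lemma uses Calder\'on products \cite{Ca} in the manner of Pisier \cite{P}.

\begin{Lemma}\label{real}
Let $A_i$ be finitely many kernels of finite norm, and let $\pi_i>0$ satisfy $\sum\pi_i^2\le1$. There is a Banach space $V$ of functions on $\Lambda$, isometric to a quotient of a $(p,q)$-lattice, such that
$$\sup_\lambda|v(\lambda)|\le\|v\|\quad(v\in V),\qquad\|A_i(x,\cdot)\|\le2\tn{A_i}/\pi_i\quad(x\in S).$$
\end{Lemma}

\begin{proof}
Consider first a nonzero kernel of type $(\alpha,\beta)$, normalized so that $\|b_\lambda\|_{s'}\le1$ and $\|a_x\|_s\le\beta$. Then $\nu(f):=\max\{\sup_\lambda\int|fb_\lambda|,(\alpha/\beta)\|f\|_s\}$ is an equivalent lattice norm on $L_s$. So is the Calder\'on product
$$\|a\|_E:=\inf\{\nu(f)^{1-\theta}\|g\|_s^\theta: f,g\ge0,\ |a|\le f^{1-\theta}g^\theta\}.$$
We have $\|a_x\|_E\le\alpha^{1-\theta}\beta^\theta$, and H\"older's inequality gives $\|b_\lambda\|_{E^*}\le1$.

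We check that $E$ is a $(p,q)$-lattice. Let $|a_i|\le t_if_i^{1-\theta}g_i^\theta$, where $\nu(f_i)=\|g_i\|_s=1$ and $\sum t_i^q=1$. By H\"older's inequality,
$$\Big(\sum|a_i|^q\Big)^{1/q}\le\Big(\sum t_i^qf_i\Big)^{1-\theta}\Big(\sum t_i^qg_i^s\Big)^{\theta/s},$$
and the right side has norm at most one. This is $q$-convexity. Next, let $a:=(\sum|a_i|^p)^{1/p}\le f^{1-\theta}g^\theta$. Then $|a_i|\le f^{1-\theta}g_i^\theta$ for $g_i:=(|a_i|/a)^{1/\theta}g$, and $\sum\|g_i\|_s^s\le\|g\|_s^s$. Since $\theta p=s$, this is $p$-concavity.

Now suppose that a kernel is a sum of kernels with costs $c_j=\alpha_j^{1-\theta}\beta_j^\theta$. In the $\ell_2$-sum of their lattices, use the vectors $(c_j^{-1/2}a_x^j)_j$ and the functionals $(c_j^{1/2}b_\lambda^j)_j$. After normalizing, each $A_i$ factors through a $(p,q)$-lattice $E_i$, with functionals $b_{i,\lambda}$ of norm at most one and vectors of norm at most $2\tn{A_i}$. On the $\ell_2$-sum of the $E_i$, consider the map $a\mapsto(\sum_i\pi_i\langle b_{i,\lambda},a_i\rangle)_{\lambda}$. Its range, with the quotient norm, is the required space $V$.
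\end{proof}

Our basic kernels come from a random partition by hyperplanes. Let $\cP$ be a finite set, partitioned into \emph{families} $\Gamma$. For $w\in\R^\cP$ and $U\subseteq\cP$, put $w(U):=\sum_{P\in U}w(P)$ and
$$|w|:=\sum_\Gamma2^{-\#\Gamma}\sum_{U\subseteq\Gamma}|w(U)|.$$
For uniformly random $U\subseteq\Gamma$, the difference $w(U)-w(\Gamma\setminus U)$ is a sum with independent random signs. So Khintchine's inequality gives
\begin{equation}\label{khin}
|w|\ge\tfrac14\|w\|_2\ge\tfrac14\|w\|_1^{1/2}\qquad(w\in\Z^\cP).
\end{equation}

\begin{Lemma}\label{walls}
Let $0<\kappa\le1$ and $\varphi(w):=e^{-\kappa|w|}$. Suppose that each $\lambda\in\Lambda$ determines $o\in\Z^\cP$ and $O\subseteq\cP$, where $O$ meets at most $N$ families and omits at most two members of each family it meets. Then the following hold for kernels with first variable $w\in\Z^\cP$.
\begin{enumerate}
\item $\varphi(w-o)=\int a_wa_o$, where the $a_w$ are indicators of sets of measure one.
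\item $\tn{\varphi(w+\delta_P-o)-\varphi(w-o)}\le\kappa^{1/q}$. Here the first variable is the pair $(w,P)$, and $\delta_P$ is a coordinate vector.
\item $(w-o)(O)\,\varphi(w-o)=\sum_{j\ge1}\int a_wb_\lambda^j$, where
$$\|b_\lambda^j\|_{s'}\le16N^{1/s'}\kappa^{-1/s},\qquad\int|a_wb_\lambda^j|\le8N_j\,\varphi(w-o),$$
and $N_j=N_j(w,\lambda)$ is the number of families $\Gamma$ with $\sum_{P\in\Gamma\cap O}|w(P)-o(P)|\ge j$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A \emph{wall} is a triple $W=(\Gamma,U,t)$ with $U\subseteq\Gamma$ and $t\in\frac12+\Z$. Its weight is $\mu_W:=\kappa2^{-\#\Gamma}$. Let $\Sigma(w,w')$ be the set of walls for which $t$ lies between $w(U)$ and $w'(U)$. This set is finite, has total weight $\kappa|w-w'|$, and equals $\Sigma(0,w)\triangle\Sigma(0,w')$.

Let $\Pi$ be a random set that contains each wall independently with probability $1-e^{-\mu_W}$. We work on the product of this probability space with the counting measure on finite sets $F$ of walls. Put
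$$a_w(\Pi,F):=\one[F=\Pi\cap\Sigma(0,w)].$$
Then $\int a_wa_o$ is the probability that $\Pi$ misses $\Sigma(w,o)$, which proves (i).

The functions $a_{w+\delta_P}$ and $a_w$ differ only if $\Pi$ meets $\Sigma(w,w+\delta_P)$. This has probability at most $\kappa/2$. So the kernel in (ii) has type $(\kappa,\kappa^{1/s})$, which proves (ii).

For (iii), let $\mathcal W_j$ consist of the walls such that $\Gamma$ meets $O$, $U\subseteq O$ and $|t-o(U)|=j-\frac12$. Their total weight is at most $2N\kappa$. For these walls put $h_W:=2^{1+\#(\Gamma\setminus O)}\operatorname{sgn}(t-o(U))$, so that $|h_W|\le8$. Define
$$b_\lambda^j(\Pi,F):=\frac1\kappa\sum_{W\in\Pi\cap\mathcal W_j}\frac{h_W\mu_W}{e^{\mu_W}-1}\,\one\big[F=(\Pi\cap\Sigma(0,o))\triangle\{W\}\big].$$
Different walls give different sets $F$. Hence $\|b_\lambda^j\|_{s'}^{s'}\le(8/\kappa)^{s'}\cdot2N\kappa$, which is the first bound. For $W\in\Sigma(w,o)$, the event $\Pi\cap\Sigma(w,o)=\{W\}$ has probability $(e^{\mu_W}-1)\varphi(w-o)$. Therefore
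$$\int a_wb_\lambda^j=\frac{\varphi(w-o)}\kappa\sum_{W\in\mathcal W_j\cap\Sigma(w,o)}h_W\mu_W,$$
and the same formula with $|h_W|$ gives $\int|a_wb_\lambda^j|$. An admissible pair $(\Gamma,U)$ contributes one wall to this sum if $|(w-o)(U)|\ge j$, and none otherwise. The sign of that wall is the sign of $(w-o)(U)$. This proves the second bound. The identity follows by summing over $j$, because
$$2^{1+\#(\Gamma\setminus O)}\,2^{-\#\Gamma}\sum_{U\subseteq\Gamma\cap O}(w-o)(U)=(w-o)(\Gamma\cap O).\qedhere$$
\end{proof}

Next we need a graph. Let $n=2^m$ with $m\ge1$. A \emph{layered graph} is a finite connected graph whose vertices have levels $0,\dots,n$ and whose edges join consecutive levels. Each vertex below level $n$ has exactly $n$ edges going up, and each vertex above level $0$ has exactly $n$ edges going down. Paths do not repeat vertices.

For $0\le k\le m$, a \emph{$k$-vertex} is a vertex whose level is a multiple of $2^{m-k}$. Declare two edges equivalent if they share a vertex that is not a $k$-vertex, and let $\cP_k$ be the set of classes of the equivalence relation so generated. Each class lies between two consecutive multiples of $2^{m-k}$. The partition $\cP_k$ refines $\cP_{k-1}$, and $\cP_m$ consists of single edges. For $k\ge1$, a family in $\cP_k$ consists of the classes contained in one class of $\cP_{k-1}$. The families in $\cP_0$ are singletons.

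\begin{Lemma}\label{graph}
For every integer $R\ge n$ there is a layered graph such that:
\begin{enumerate}
\item there is no cycle of length at most $2R$;
\item if the first and last edges of a path of length at most $2R$ lie in the same class of $\cP_k$, then no inner vertex of the path is a $k$-vertex.
\end{enumerate}
\end{Lemma}

\begin{proof}
We complete partial permutations, as in M.~Hall's work on free groups \cite{H}. Take the free group on letters $\ell_{j,i}$, $1\le j,i\le n$, and let $\mathcal B$ be the set of reduced words of length at most $2R$. For each letter $\ell$, split $\mathcal B$ into maximal strings $w,w\ell,\dots,w\ell^t$, and let $\pi(\ell)$ permute each string cyclically. This defines a right action $\pi$ of the free group on $\mathcal B$.

If $w\in\mathcal B$, then $\pi(w)$ sends the empty word to $w$. A word in a set $\mathcal L$ of letters sends the empty word into the subgroup generated by $\mathcal L$. Consequently:
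\begin{equation}\label{hall}
\text{if $w\in\mathcal B$ and $\pi(w)=\pi(w')$ for a word $w'$ in $\mathcal L$, then $w$ is a word in $\mathcal L$.}
\end{equation}
Let $Q$ be the finite image of $\pi$. Join $(j-1,g)$ to $(j,g\pi(\ell_{j,i}))$ for all $g\in Q$ and all $j,i$, and take a connected component. Paths and cycles spell reduced words, so \eqref{hall} with $\mathcal L=\emptyset$ gives (i).

Statement (ii) is trivial for $k=m$. Let $k<m$, and let the class lie between the levels $a$ and $b=a+2^{m-k}$. Choose endpoints $v$ and $v'$ of the first and last edges that are not $k$-vertices. They are joined by a walk that stays strictly between the levels $a$ and $b$. This walk uses only letters with $a+2\le j\le b-1$. By \eqref{hall}, so does the part of our path from $v$ to $v'$. That part contains all inner vertices, and (ii) follows.
\end{proof}

We now define the configuration. Its underlying set is the homology cover of the graph; compare the use of such covers and of walls in \cite{AGS}. Fix $0<\eta\le1$ and $m$. The number $R$ will be chosen large afterwards.

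\step{The points} Let $\mathcal E$ be the edge set. The boundary $\partial e$ of an edge is its upper endpoint minus its lower endpoint. Fix a vertex $v_0$ of level $0$, and put
$$S:=\{x\in\Z^{\mathcal E}:\partial x=v(x)-v_0\text{ for some vertex }v(x)\}.$$
Let $S_j$ be the set of $x$ for which $v(x)$ has level $j$. The upper neighbors of $x$ are the points $x+e$, where $e$ goes up from $v(x)$. Its lower neighbors are the points $x-e$, where $e$ goes down from $v(x)$.

Define $x_k\in\R^{\cP_k}$ by $x_k(P):=2^{k-m}\sum_{e\in P}x(e)$. The sum of $x$ over the edges of $P$ between two consecutive levels is the same for all layers of $P$, with one exception. If $v(x)$ is not a $k$-vertex and $P$ contains its edges, this sum drops by one at the level of $v(x)$. Hence all coordinates of $x_k$ are integers, except in that class. For $x\in S_j$, the exceptional coordinate has the same fractional part $\tau_k(x)$ as $2^{k-m}j$. We put $\tau_k(x):=0$ if $v(x)$ is a $k$-vertex.

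\step{The index set} Let $\Lambda$ consist of the pairs $\lambda=(o,I)$, where $o\in S_0$ and $I$ is a path of length at most $R$ from $v(o)$ to level $n$. We select segments of $I$ recursively. At scale $0$, select the segment that ends at the first visit to level $n$ and starts at the last preceding visit to level $0$. Inside a segment selected at scale $k-1$, select two segments at scale $k$. One runs from its start to its first visit to the middle level, and the other from its last visit to the middle level to its end.

The $2^k$ segments of scale $k$ lie in $2^k$ different classes of $\cP_k$, which we also call selected. At scale $m$ there is one selected edge in each layer. Let $O_0$ consist of the selected class of $\cP_0$. For $k\ge1$, let $O_k$ consist of the unselected classes of $\cP_k$ that lie in a selected class of $\cP_{k-1}$. Lemma \ref{walls} applies to $\cP_k$, $o_k$ and $O_k$, with $N=2^k$.

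\step{The kernels} Let $\varphi_k$ be the function of Lemma \ref{walls} on $\Z^{\cP_k}$, with $\kappa_k:=\eta2^{-\gamma k}$. Write $z:=x-o$, and define
\begin{gather*}
\psi_k(x,\lambda):=(1-\tau_k(x))\,\varphi_k(\lfloor x_k\rfloor-o_k)+\tau_k(x)\,\varphi_k(\lceil x_k\rceil-o_k),\\
\psi:=\prod_{k=0}^m\psi_k,\qquad T(x,\lambda):=1-\frac1n\sum_{e\text{ selected}}z(e),\qquad X:=T\psi^3.
\end{gather*}
By Lemma \ref{walls}(i), each $\psi_k$ has type $(1,1)$ with nonnegative representing functions. Also $\psi_m=\varphi_m(z)$.

We call $z$ \emph{short} if its support has at most $R$ edges. The support is then a forest, so $z$ is the chain of a path from $v(o)$ to $v(x)$. If $z$ is not short, then $\|z\|_2>\sqrt R$.

\begin{Lemma}\label{tent}
If $R$ is large enough in terms of $\eta$ and $m$, then $\tn{T\psi}\le C\eta^{-1/p}$.
\end{Lemma}

\begin{proof}
Put $A_k:=z_k(O_k)$. Telescoping over the scales gives
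\begin{equation}\label{tele}
T=1-A_0+\sum_{k=1}^m2^{-k}A_k.
\end{equation}

\step{Claim} If $z$ is short, then $\sum_{P\in O_k}|z_k(P)|\le2$.

Cut the path $z$ at its $k$-vertices into $k$-pieces. By Lemma \ref{graph}(ii), different pieces lie in different classes. So $z_k(P)$ is $2^{k-m}$ times the change of level along the piece in $P$, and $|z_k(P)|\le1$. This settles the case $k=0$.

Let $k\ge1$. Let $P'\in\cP_{k-1}$ be selected, with selected segment $I'$, and suppose that $z$ has a $(k-1)$-piece $z'$ in $P'$. All $k$-pieces of $z'$ other than the first and the last start and end at the middle level. Thus the classes in $P'$ contribute at most $2$ to the sum, and they contribute $0$ if $z'=I'$.

It remains to show that $z'\ne I'$ for at most one $P'$. By Lemma \ref{graph}(i), the paths $z$ and $I$ share an initial segment and do not meet afterwards. The path $z$ contains the first edge of $I'$. Otherwise, the path in $z\cup I$ from an edge of $z'$ to that edge would have the initial vertex of $I'$ as an inner vertex. This is a $(k-1)$-vertex, contrary to Lemma \ref{graph}(ii). So either $z$ contains $I'$, in which case $z'=I'$, or the common initial segment ends at an inner vertex of $I'$. The latter happens for at most one $P'$. The claim is proved.

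\medskip
Fix $k$, and let $w$ stand for $\lfloor x_k\rfloor$ or for $\lceil x_k\rceil$. Then $A_k=(w-o_k)(O_k)+(x_k-w)(O_k)$. The second term is a function of $x$ of modulus at most one, multiplied by the indicator that the exceptional class of $x$ belongs to $O_k$. This indicator is a membership kernel of size $2^k$ or a difference of two such kernels. So the second term has norm at most $2\cdot2^{k(1-1/q)}$.

For the first term, apply Lemma \ref{walls}(iii) and take tensor products. The kernel
$$(w-o_k)(O_k)\,\varphi_k(w-o_k)\prod_{l\ne k}\psi_l$$
becomes a sum over $j\ge1$ of kernels of type $(\alpha_j,16\cdot2^{k/s'}\kappa_k^{-1/s})$, where
$$\alpha_j:=\sup_{x,\lambda}\ 8N_j\,\varphi_k(w-o_k)\prod_{l\ne k}\psi_l.$$
Since $N_j\le n$, \eqref{khin} gives $\alpha_j\le8ne^{-\kappa_k\sqrt j/4}$ for every $R$. If $z$ is short, the claim and $\|w-x_k\|_1\le1$ give $N_j\le3\cdot\one[j\le3]$. If $z$ is not short, the product contains the factor $\varphi_m(z)\le e^{-\kappa_m\sqrt R/4}$. Hence also
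$$\alpha_j\le\max\big\{24\cdot\one[j\le3],\ 8ne^{-\kappa_m\sqrt R/4}\big\}.$$
By dominated convergence, $\sum_j\alpha_j^{1-\theta}\le73$ for large $R$. Combining the two terms and the two choices of $w$, we obtain
$$\tn{A_k\psi}\le C2^{k(1-1/q)}\kappa_k^{-1/p}.$$
Now \eqref{tele} gives $\tn{T\psi}\le1+C\eta^{-1/p}\sum_k2^{k(\gamma/p-1/q)}$. The series converges by \eqref{gamma}.
\end{proof}

We can now prove the main result of this section.

\begin{Theorem}\label{neg}
Let $1<q\le2\le p<\infty$ and $p>q^2$. There are a separable Banach space $Z$, with $Z\oplus\R$ a $(p,q)$-space, and a Lipschitz function $f$ on $Z$ with the following property. If d.c.\ functions $g_i$ converge to $f$ uniformly on $B_Z$, then $\Lip(g_i)\to\infty$. In particular, $Z$ fails (B).
\end{Theorem}

\begin{proof}
Let $\mathsf N_+$ and $\mathsf N_-$ denote averaging over the upper and the lower neighbors of $x$.

\step{Step 1} The increments of $X$.

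Enumerate the upper and the lower neighbors of each point. Fix a sign and an index, and let $x'=x\pm e$ be the corresponding neighbor. A prime denotes evaluation at $x'$. Kernels describing a step are set to zero where that step does not exist.

The vectors $x_k$ and $x'_k$ lie on a segment $[w,w+\delta_P]$ with $w\in\Z^{\cP_k}$, on which $\psi_k$ is affine. Therefore
$$\Delta_k:=\psi_k'-\psi_k=\pm2^{k-m}\big(\varphi_k(w+\delta_P-o_k)-\varphi_k(w-o_k)\big).$$
If $v(x)$ is not a $k$-vertex, this segment is the same for all upper and lower neighbors. By Lemma \ref{walls}(ii),
$$\tn{\Delta_k}\le\eta^{1/q}2^{-\omega k}/n,\qquad\text{where }\omega:=\gamma/q-1>0\text{ by \eqref{gamma}}.$$
Expanding the product, we see that $\Delta:=\psi'-\psi$ satisfies
$$\tn\Delta\le C/n,\qquad\tn{\Delta-\textstyle\sum_k\Delta_k\prod_{l\ne k}\psi_l}\le C/n^2.$$

Next, $T'-T=\mp n^{-1}\one[e\text{ is selected}]$ has norm at most $n^{-1/q}$. At most one of the $n$ edges in question is selected. So the average of $T'-T$ over the neighbors is $\mp n^{-2}$ times a membership kernel of size $n$, and it has norm at most $n^{-1-1/q}$. By Lemma \ref{tent}, both $T\psi$ and $T\psi'=T'\psi'-(T'-T)\psi'$ have norm at most $C\eta^{-1/p}$. We use these bounds in the identity
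$$X'-X=3T\psi^2\Delta+(T\psi'+2T\psi)\Delta^2+(T'-T)\psi^3+(T'-T)(\psi'^3-\psi^3).$$
Let $D_k^\pm$ be the average of $3T\psi^2\Delta_k\prod_{l\ne k}\psi_l$ over the neighbors. We obtain
\begin{gather*}
\mathsf N_\pm X-X=\sum_{k=0}^mD_k^\pm+Q^\pm,\\
\tn{D_k^\pm}\le C\eta^{1/q-1/p}\,2^{-\omega k}/n,\qquad\tn{Q^\pm}\le C\eta^{-1/p}n^{-1-1/q}.
\end{gather*}
Moreover, $D_k^++D_k^-$ vanishes at $x$ unless $v(x)$ is a $k$-vertex.

\step{Step 2} Realization in a Banach space.

Apply Lemma \ref{real} to $X$ and $Q^\pm$ with weights $1/4$, and to $D_k^\pm$ with weights $1/(4(k+1))$. Write $X(x)\in V$ for $X(x,\cdot)$. Then
\begin{equation}\label{drift}
\|X(x)\|\le C\eta^{-1/p},\qquad\|\mathsf N_\pm X(x)-X(x)\|\le t_m/n,
\end{equation}
where $t_m:=C\eta^{1/q-1/p}+C\eta^{-1/p}n^{-1/q}$. Put $\varepsilon_j:=\sup_{S_j}\|\mathsf N_+X+\mathsf N_-X-2X\|$ for $0<j<n$. Fewer than $2^k$ of these levels carry $k$-vertices. Hence, for fixed $\eta$,
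\begin{equation}\label{defect}
\sum_{0<j<n}\varepsilon_j\le C\eta^{-1/p}\Big(2^{-m}\sum_{k=0}^m(k+1)2^{(1-\omega)k}+n^{-1/q}\Big)\longrightarrow0\qquad(m\to\infty).
\end{equation}
For large $R$ we also have
\begin{equation}\label{sep}
\|X(x)-X(o)\|\ge1/2\qquad(o\in S_0,\ x\in S_n).
\end{equation}
Indeed, $X(o,\lambda)=1$ for every $\lambda=(o,I)$. If $z=x-o$ is short, take $I=z$, so that $X(x,\lambda)=0$. Otherwise take any upward path $I$. Then $|X(x,\lambda)|\le(1+\|z\|_2)e^{-\kappa_m\|z\|_2/4}\le1/2$, because $\|z\|_2>\sqrt R$.

Since $S$ is countable, we may replace $V$ by the separable closed span of $X(S)$.

\step{Step 3} Averages of d.c.\ functions.

The points $x\in S$ with a given vertex $v(x)$ form a coset of the abelian group $\ker\partial$. Fix a translation invariant mean on this group. For a bounded function $F$ on $S_j$, take its mean on each coset, and then average over the vertices of level $j$. Call the result $\mathsf M_jF$. Invariance of the mean and regularity of the graph give
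$$\mathsf M_j\mathsf N_\pm F=\mathsf M_{j\pm1}F.$$

Let $u$ be convex and $L$-Lipschitz on a convex set containing $X(S)$. Put
$$a_j:=\mathsf M_ju(X),\qquad J_j:=a_{j+1}-\mathsf M_ju(\mathsf N_+X).$$
Jensen's inequality gives $J_j\ge0$ and $a_{j-1}\ge\mathsf M_ju(\mathsf N_-X)$. By convexity at the midpoint of $\mathsf N_+X$ and $\mathsf N_-X$,
$$a_{j+1}-2a_j+a_{j-1}\ge J_j-L\varepsilon_j\qquad(0<j<n).$$
At the two ends, \eqref{drift} gives
$$a_1-a_0\ge J_0-Lt_m/n,\qquad a_{n-1}-a_n\ge-Lt_m/n.$$
The left sides of all these inequalities add up to zero. Therefore $\sum_{j<n}J_j\le L(2t_m/n+\sum_j\varepsilon_j)$.

Now let $g$ be the difference of two such functions $u$. Then $\mathsf M_{j+1}g(X)-\mathsf M_jg(X)$ is the difference of their two numbers $J_j$, plus $\mathsf M_j[g(\mathsf N_+X)-g(X)]$. Summing over $j$ gives
\begin{equation}\label{key}
|\mathsf M_ng(X)-\mathsf M_0g(X)|\le t_m\Lip(g)+2L\Big(\frac{2t_m}n+\sum_j\varepsilon_j\Big).
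\end{equation}

\step{Step 4} The space $Z$.

Carry out the construction for every $\eta\in\{1,\frac12,\frac13,\dots\}$ and every $m$. Let $Z$ be the $\ell_2$-sum of the resulting spaces $V_{\eta,m}$. Then $Z\oplus_2\R$ is a subspace of a quotient of a $(p,q)$-lattice. By Theorem \ref{figiel}, it is a $(p,q)$-space.

By \eqref{drift}, there is $c_\eta>0$, independent of $m$, with $c_\eta X(S)\subseteq B_Z$. On the summand $V_{\eta,m}$, let $f$ be the distance to $c_\eta X(S_0)$, minus its value at $0$. Vectors $v,v'$ in different summands satisfy $\|v\|+\|v'\|\le\sqrt2\|v-v'\|$. So $f$ is $\sqrt2$-Lipschitz on the union of the summands, and it extends to a Lipschitz function on $Z$.

Let $g$ be d.c.\ with $|g-f|\le c_\eta/8$ on $B_Z$. By \eqref{sep}, we have $\mathsf M_ng(c_\eta X)-\mathsf M_0g(c_\eta X)\ge c_\eta/4$ for every $m$. Apply \eqref{key} to $g(c_\eta\,\cdot)/c_\eta$ and let $m\to\infty$. The constant $L$ does not depend on $m$, so \eqref{defect} yields
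$$1/4\le C\eta^{1/q-1/p}\Lip(g).$$
Since $\eta$ can be arbitrarily small and $q<p$, the theorem follows.
\end{proof}

\section{Density of quasidifferentiable scalarizations}\label{s5}

We return to the classes $\Omega_{DC}\subseteq\Omega$. The hypothesis $\inte K^*\ne\emptyset$ below is the one under which nonconvex members of $\Omega_{QD}$ were constructed in \cite[Theorem 5.9]{BQT}. It provides $e^*\in Y^*$ with $e^*+B_{Y^*}\subseteq K^*$, that is,
\begin{equation}\label{base}
\langle e^*,k\rangle\ge\|k\|\qquad(k\in K).
\end{equation}
Every nonzero Banach space contains solid cones of this kind, for instance the Bishop--Phelps cones $\{y:\langle e^*,y\rangle\ge\|y\|\}$ with $\|e^*\|>1$.

\begin{Theorem}\label{dense}
Let Assumption \ref{ass} hold, let $\inte K^*\ne\emptyset$, and let $Y$ have property (A). Then $\Omega_{DC}$ is dense in $\Omega$.
\end{Theorem}

\begin{proof}
Let $\Psi\in\Omega$, $\varepsilon>0$ and $M_0:=\sup_{B_Y}|\Psi|$.

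\step{Step 1} A d.c.\ approximation on the ball.

For $L>M_0$, the functional $f(y):=\inf_z\{\Psi(y+z)+L\|z\|\}$ is positively homogeneous, $K$-monotone and $L$-Lipschitz. For $y\in B_Y$, only vectors with $\|z\|\le2M_0/(L-M_0)$ matter. So $|f-\Psi|\le\varepsilon$ on $B_Y$ for large $L$. Apply (A) with $\rho:=L\operatorname{dist}(\cdot,-K)$. We obtain a d.c.\ function $g$ on $B_Y$ with $|g-f|\le\varepsilon$ and
\begin{equation}\label{almost}
g(y)-g(y')\le\varepsilon\|y'-y\|\qquad(y,y'\in B_Y,\ y\le y').
\end{equation}

\step{Step 2} Homogeneity.

Put $\Phi(0):=0$ and
$$\Phi(y):=\frac1{\ln2}\int_{\|y\|}^{2\|y\|}g(y/t)\,dt.$$
Then $|\Phi-f|\le2\varepsilon$ on $B_Y$. Also $\Phi(y)=\|y\|\bar g(y/\|y\|)$, where $\bar g(x):=\frac1{\ln2}\int_1^2g(x/t)\,dt$ is d.c.\ on $B_Y$.

A Lipschitz convex function $U$ on $B_Y$ is a supremum of affine functions $\langle y^*,\cdot\rangle+c$, with $\|y^*\|$ and $|c|$ bounded by some $M_1$. Hence
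$$\|y\|U(y/\|y\|)+M_1\|y\|=\sup\{\langle y^*,y\rangle+(c+M_1)\|y\|\}$$
is continuous and sublinear. It follows that $\Phi$ is a difference of continuous sublinear functionals.

\step{Step 3} Monotonicity.

Let $y\le y'$ be nonzero, and let $I$ and $I'$ be their intervals of integration. By \eqref{almost}, $I\cap I'$ contributes at most $\varepsilon\|y'-y\|$ to $\Phi(y)-\Phi(y')$. The sets $I\setminus I'$ and $I'\setminus I$ have the same measure for $dt/t$, and their total length is at most $3\|y'-y\|$. With $f$ in place of $g$, their contribution is a nonnegative multiple of $f(y)-f(y')\le0$. Therefore
$$\Phi(y)-\Phi(y')\le(1+3/\ln2)\,\varepsilon\|y'-y\|\le6\varepsilon\|y'-y\|.$$
By \eqref{base} and continuity, $\Phi_1:=\Phi+6\varepsilon e^*$ is $K$-monotone.

\step{Step 4} Representability.

The functional $\Psi$ vanishes at $y-\Psi_r(y)r$, which is a boundary point of $-K$. By uniform continuity, there is $M>0$ with $|\Psi|\le\varepsilon+M|\Psi_r|$ on $B_Y$. The functionals $\Psi$ and $\Psi_r$ have the same sign. So for $y\in B_Y$, the value $\Psi(y)$ is within $\varepsilon$ of the interval with endpoints $0$ and $M\Psi_r(y)$. Define
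$$\Phi_2:=\operatorname{median}(0,\Phi_1,M\Psi_r)+\varepsilon\Psi_r.$$
The median is a lattice expression that is nondecreasing in each argument. Thus $\Phi_2$ is a difference of continuous sublinear functionals, and the last term makes it strictly monotone. It has the same sign as $\Psi_r$. Hence $\Phi_2\in\Omega_{DC}$, and
$$\sup_{B_Y}|\Phi_2-\Psi|\le\Big(4+6\|e^*\|+\sup_{B_Y}|\Psi_r|\Big)\varepsilon.\qedhere$$
\end{proof}

In the other direction, a failure of (B) can be built into an infimum of Gerstewitz functionals.

\begin{Theorem}\label{nowhere}
Let Assumption \ref{ass} hold. Suppose that a closed subspace $Z\subseteq Y$ fails (B), and that $\Psi_r(z)\ge c\|z\|$ on $Z$ for some $c>0$. Then $\Omega_{DC}$ is nowhere dense in $\Omega$.
\end{Theorem}

\begin{proof}
Choose $\delta>0$ with $r+2\delta B_Y\subseteq K$. After rescaling and adding a constant, we find $f:\delta B_Z\to[0,1]$ with $\Lip(f)\le c/2$ that is not a uniform limit of d.c.\ functions with bounded Lipschitz constants. Put
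$$a(z):=\frac{r+z}{1+f(z)},\qquad\Theta:=\inf_{z\in\delta B_Z}\Psi_{a(z)}.$$
We have $r/4\le a(z)\le r+z\le2r$. If $r/4\le a\le2r$, then $\Psi_a(y)$ lies between $\Psi_r(y)/2$ and $4\Psi_r(y)$, and $\Psi_a(y+k)\ge\Psi_a(y)+t/2$ whenever $k\ge tr$ with $t>0$. So the functionals $\Psi_{a(z)}$ are uniformly Lipschitz, and $\Theta\in\Omega$. For $z,z'\in\delta B_Z$,
$$\Psi_{a(z)}(r+z')=(1+f(z))\big(1+\Psi_{r+z}(z'-z)\big)\ge(1+f(z))\big(1+\tfrac c2\|z'-z\|\big)\ge1+f(z'),$$
with equality for $z=z'$. Hence $\Theta(r+z)=1+f(z)$.

Suppose that the closure of $\Omega_{DC}$ has interior points in $\Omega$. Then there are $\Phi\in\Omega_{DC}$, $t>0$ and $\Phi_i\in\Omega_{DC}$ with $\Phi_i\to\Phi+t\Theta$. If $y,y'\in r+\delta B_Y$, then $y+\delta B_Y\subseteq K$, and so $y'\le(1+\|y'-y\|/\delta)y$. Monotonicity and homogeneity give
$$\Phi_i(y')-\Phi_i(y)\le\Phi_i(y)\|y'-y\|/\delta.$$
Thus the d.c.\ functions $z\mapsto(\Phi_i-\Phi)(r+z)/t-1$ have bounded Lipschitz constants on $\delta B_Z$. They converge uniformly to $f$, a contradiction.
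\end{proof}

Together, the preceding results answer the question of the introduction.

\begin{Corollary}\label{main}
Consider cones $K$ that satisfy Assumption \ref{ass} and $\inte K^*\ne\emptyset$.
\begin{enumerate}
\item If $Y$ is a $(p,q)$-space with $p<q^2$, or a closed subspace of $L_s(\mu)$ with $1<s<\infty$, then $\Omega_{DC}$ is dense in $\Omega$ for every such cone.
\item If $1<q\le2\le p<\infty$ and $p>q^2$, there is a separable $(p,q)$-space in which $\Omega_{DC}$ is nowhere dense in $\Omega$ for every such cone.
\item If $Y$ is not superreflexive, then $\Omega_{DC}$ is nowhere dense in $\Omega$ for every such cone.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (i) follows from Theorems \ref{pos} and \ref{dense}. For the other parts, let $z\in\ker e^*$ and $t:=\Psi_r(z)$. By \eqref{base}, $\|tr-z\|\le t\langle e^*,r\rangle$. So $t\ge0$ and $\|z\|\le t(\|r\|+\langle e^*,r\rangle)$. By Theorem \ref{nowhere}, it suffices to show that $\ker e^*$ fails (B).

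For (ii), take $Y=Z\oplus\R$ with $Z$ as in Theorem \ref{neg}. All closed hyperplanes of a Banach space are isomorphic, so $\ker e^*$ is isomorphic to $Z$. For (iii), $\ker e^*$ is not superreflexive, and Theorem \ref{cb} applies.
\end{proof}

\begin{Remark}
Theorem \ref{nowhere} also covers the natural order of $C(T)$, for $T$ an infinite compact Hausdorff space, and hence those of $\ell_\infty$ and $L_\infty[0,1]$. Take $r=1$ and nonnegative functions $f_i$ of norm one with disjoint supports. The closed span of the functions $f_{2i}-f_{2i-1}$ is isometric to $c_0$, and $\Psi_r(z)=\|z\|$ on it. So $\Omega_{DC}$ is nowhere dense in $\Omega$ in these spaces, which are the usual setting for risk measures.
\end{Remark}

\section{Conclusions}\label{s6}

The paper establishes the following.
\begin{itemize}
\item For solid cones with solid dual, the differences of support functionals that satisfy the two axioms generate all of $\Omega$ by uniform limits when $p<q^2$, and also in subspaces of $L_s$, $1<s<\infty$.
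\item The threshold $p=q^2$ is sharp for the class of $(p,q)$-spaces. For example, smoothness of power type $2$ guarantees density when combined with convexity of power type $p<4$, but for no $p>4$.
\item In the d.c.\ approximation theorem of \cite{C1}, the Lipschitz constant on a ball can be preserved up to $\varepsilon$ when $p<q^2$. When $p>q^2$, it cannot in general even be kept bounded. This contrasts with smooth approximation \cite{J}.
\end{itemize}

Two cases are not decided here. The first is the critical case $p=q^2$, where the error in Step 3 of Theorem \ref{pos} no longer tends to zero and no $\gamma$ satisfies \eqref{gamma}. The second is density for solid cones whose dual has empty interior, in spaces with property (A). There the linear correction in Step 3 of Theorem \ref{dense} is not available.

\end{document}
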